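# How Many Spin Chains Share One Probe Record? Exponential Unidentifiability Within Small Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**—An exchange chain of $N$ qubits in a transverse field cannot be identified by preparing and measuring its end qubit along $X$. A typical chain is one of $2^N$ "twins" with the same record. We ask whether knowing the device to within a small tolerance removes this discrete ambiguity. For every periodic design, we prove that the largest number of mutual typical twins within tolerance $\delta$ is $e^{(s_*+o(1))N}$ as $N\to\infty$ and then $\delta\to0$. Here $s_*$ is the entropy of the sign of a one-particle energy given its modulus. It is positive exactly when the bands overlap their mirror image, and it equals $\log2$ for designs without field. For stationary ergodic chains with integrable parameters and finite entropy, we bound from both sides the length of the shortest list that is likely to contain the true chain. The two exponents coincide for independent Gaussian fields and gamma-distributed squared couplings of matching scale. For this law on a semi-infinite chain with non-zero mean field, the entire noiseless record is asymptotically independent of the parameters of a distant qubit.

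**Index Terms**—Quantum system; Hamiltonian identifiability; spin chain; inverse spectral problem; list estimation.

## I. INTRODUCTION

A quantum device must be calibrated before it is used, and often only one of its qubits can be prepared and read out. For spin chains, the time record of an end qubit can be enough to recover all the couplings [1]–[3]. Whether it is enough depends on the observable. Sone and Cappellaro [4] studied this with Gröbner bases, and Wang *et al.* [5] treated chains of every length by a similarity transformation approach. For the exchange model with transverse field and a probe prepared along $X$, they proved that measuring $Y_1$ identifies the chain and measuring $X_1$ does not. Their proof reverses the sign of one eigenvalue and builds a second chain with the same record. We call such chains *twins*.

Does this failure matter for a real device? The twins of a typical chain are isolated points, and a device is built to a known design within some tolerance. One would expect a tight tolerance to exclude the false twins. We ask whether a tolerance that is independent of the chain length can do so, and how many twins remain if it cannot. This is a concrete case of a problem raised at the end of [5], namely to quantify what can be learned about an unidentifiable system.

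Recent work on probes has mostly sought settings with a unique answer. Ref. [6] proves generic identifiability, up to symmetries, for translation- and rotation-invariant nearest-neighbor models from thermal probe data. Ref. [7] learns bounded-degree Hamiltonians through one measurable qubit with the help of fast control. Ref. [8] recovers the spectral measure of a probe and notes that the Hamiltonian remains non-unique. We know of no earlier estimate of the number of twins that are compatible with prior knowledge.

Our approach rests on the observation that passing to a twin preserves volume in suitable coordinates. This follows from a Jacobian of Dumitriu and Edelman [9]. If a set of chains occupies much more volume than its records do, then many of its chains must share a record. The entropy that measures these volumes is familiar from the thermodynamics of the Toda lattice [10]–[12], and the link between spectral weights and eigenvector positions is used there in [13].

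We obtain the following results.

- For every periodic design, we determine the exponential growth rate of the largest family of typical twins in a small tolerance box (Theorem 3). If the design has no field, every box, however small, contains $2^{N-o(N)}$ mutual twins.
- For random chains satisfying Assumption 1, we give two-sided bounds on the ambiguity (Theorems 1 and 2). For example, most chains in a small box around the uniform field-free design have more than $1.4^N$ twins in that box when $N$ is large.
- For Gaussian–gamma disorder, we find the exact ambiguity rate (Theorem 4). On the semi-infinite chain with non-zero mean field, the record asymptotically gives no improvement over the prior in estimating a distant parameter (Theorem 5).

Sec. II formulates the problems, and Sec. III develops the volume method. Secs. IV and V apply it to periodic designs and to Gaussian–gamma disorder. Sec. VI concludes, and the longer lemmas are proved in the appendices.

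Notation: $\mathrm i=\sqrt{-1}$, logarithms are natural, and $\log^+=\max(\log,0)$. A star denotes the complex conjugate or adjoint. $\langle\cdot\rangle$ is the average over the unit circle. $U$ is uniform on $[0,1]$ and independent of everything else. The constant $C$ may change from line to line.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. The exchange model and its twins

Consider

$$H=\sum_{i=1}^N\frac{b_i}{2}Z_i+\sum_{i=1}^{N-1}\frac{a_i}{2}(X_iX_{i+1}+Y_iY_{i+1}),\qquad a_i>0. \tag{1}$$

The signs of the couplings do not affect the record. Qubit 1 starts in the $+1$ eigenstate of $X_1$, and the other qubits are maximally mixed. Let $T$ be the Jacobi matrix with diagonal $b_i$ and off-diagonal $a_i$. Denote its eigenvalues by $\lambda_j$, and the squared first components of its unit eigenvectors by $w_j$. The linear model in [5, Sec. V] gives the *record*

$$y(t)=\langle X_1(t)\rangle_{\rm state}=(\cos tT)_{11}=\sum_{j=1}^Nw_j\cos\lambda_jt. \tag{2}$$

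It is classical that $T\mapsto\sum_j w_j\delta_{\lambda_j}$ is a bijection onto the probability measures with $N$ atoms [14].

Call a chain *typical* if the $|\lambda_j|$ are distinct and non-zero and the $2^N$ sums $\sum_j\pm w_j\lambda_j$ are distinct. Almost every chain is typical. By (2), a typical chain has exactly $2^N$ twins of length $N$, itself included, with spectral data $(\pm\lambda_j,w_j)$. Since $b_1=\sum_j w_j\lambda_j$, identifying chains whose parameters have equal magnitudes, as in [5], changes any count by at most a factor of two.

We use the coordinates

$$x_{2i-1}=b_i,\qquad x_{2i}=\log a_i^2,\qquad \ell_j=-N^{-1}\log w_j .$$

### B. Problem formulation

A *design* of period $p$ is a real sequence $x^0$ with $x^0_{j+2p}=x^0_j$. Its *tolerance box* is

$$B_N(\delta)=\{x\in\mathbb R^{2N-1}:|x_j-x_j^0|\le\delta\text{ for all }j\}.$$

**Problem 1.** Find the growth rate of $\mathcal K_N(\delta)$, the largest number of typical chains in $B_N(\delta)$ that share one record.

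For a random chain, a *list estimator* measurably assigns a list of chains to each record. It *succeeds* if the true chain is on the list.

**Definition 1.** The *ambiguity rate lies in* $[\alpha,\beta]$ if the following hold for every $\epsilon>0$ as $N\to\infty$. All estimators with lists of size at most $e^{N(\alpha-\epsilon)}$ succeed with probability tending to 0. Some estimator with lists of size at most $e^{N(\beta+\epsilon)}$ succeeds with probability tending to 1.

**Problem 2.** Find the ambiguity rate of a random chain.

The two problems are linked. Suppose the random chain always lies in $B_N(\delta)$, and consider the estimator that lists all twins in the box whenever there are at most $e^{N(\alpha-\epsilon)}$ of them. This estimator must fail.

**Property 1.** In this situation, with probability tending to 1, the chain has more than $e^{N(\alpha-\epsilon)}$ twins in $B_N(\delta)$.

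### C. Random chains and entropies

**Assumption 1.** The sequence $(b_i,a_i)$ is stationary and ergodic under the shift by some number of sites, and $b_i$, $a_i$ and $\log a_i$ are integrable. The vector $x\in\mathbb R^{2N-1}$ has a density $\pi_N$. There is a finite $h_x$ such that, for every $\epsilon>0$,
$$\Pr\{\pi_N(x)\le e^{-N(h_x-\epsilon)}\}\to1.$$

For independent, identically distributed (i.i.d.) sites, $h_x$ can be taken to be the differential entropy of $(b_1,\log a_1^2)$.

The empirical eigenvalue distribution converges almost surely to the density of states $\rho$. The Lyapunov exponent $\gamma\ge0$ of the transfer matrices obeys the Thouless formula [15], [16]

$$\gamma(E)=\int\log|E-E'|\,d\rho(E')-\lim_N\frac1N\sum_{i\le N}\log a_i. \tag{3}$$

In particular, $\rho$ has no atoms. For $E$ distributed according to $\rho$, let $m$ be the law of $(E,\ell)$ with $\ell=2U\gamma(E)$, and let $\tilde m$ be the law of $(|E|,\ell)$.

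A *test density* is a probability density of the form $e^{g}(1+|E|)^{-2}(1+\ell)^{-2}$, with $g$ bounded and continuous, on $\mathbb R\times[0,\infty)$ or on $[0,\infty)^2$. A *sign rule* is a continuous function $q(E,\ell)$, bounded away from zero, with $q(E,\ell)+q(-E,\ell)=1$. Define

$$h(m)=\inf_f\int-\log f\,dm,\qquad s(m)=\inf_q\int-\log q\,dm, \tag{4}$$

where the infima run over test densities and sign rules. Define $h(\tilde m)$ in the same way.

By the Donsker–Varadhan formula, $h$ is the differential entropy, with value $-\infty$ if there is no density. Also, $s(m)$ is the conditional entropy of the sign of $E$ given $(|E|,\ell)$. When $h(m)$ is finite, $s(m)=h(m)-h(\tilde m)$.

## III. AMBIGUITY VIA VOLUME PRESERVATION

### A. The volume of a set of records

**Lemma 1** ([9]). For $\lambda_1<\dots<\lambda_N$,

$$dx=d\lambda\,\frac{dw_1\cdots dw_{N-1}}{w_1\cdots w_N},\qquad \prod_jw_j\prod_{j\ne k}|\lambda_j-\lambda_k|=\prod_ia_i^{2(N-i)}. \tag{5}$$

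The first formula is the Jacobian of [9] written in our coordinates. Its right-hand side is unchanged by relabeling the pairs $(\lambda_j,w_j)$ or reversing signs of eigenvalues. Let $\nu$ be the measure on records obtained by restricting it to $0<\lambda_1<\dots<\lambda_N$. Then, for $\phi\ge0$,

$$\int\phi\,dx=\int\sum_{x\text{ with record }y}\phi(x)\,d\nu(y). \tag{6}$$

**Lemma 2.** For a test density $f$ on the appropriate domain, each of $\int\prod_jf(\lambda_j,\ell_j)\,dx$ and $\int\prod_jf(|\lambda_j|,\ell_j)\,d\nu$ is at most $C_fNe^N$.

*Proof.* Integrate over all labelings and divide by $N!$. At the cost of a factor $N$, assume that $w_N$ is the largest weight, so that $1/w_N\le N$. Use $dw_j/w_j=N\,d\ell_j$ for $j<N$, and bound the last factor of the product by $C(1+|\lambda_N|)^{-2}$. The result is at most $C_fN^{N+1}/N!\le C_fNe^N$. ∎

An eigenvector localized near site $UN$ should have weight about $e^{-2UN\gamma}$. The next lemma, proved in Appendix A, makes this precise.

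**Lemma 3.** Under Assumption 1, $N^{-1}\sum_j\phi(\lambda_j,\ell_j)\to\int\phi\,dm$ in probability, for every continuous $\phi$ with $|\phi|\le C\log(2+|E|+\ell)$.

### B. General bounds

**Theorem 1.** Under Assumption 1, the number $\Delta=1+h(m)-h_x$ is finite and non-negative, and the ambiguity rate lies in $[s(m)-\Delta,\ s(m)]$. Moreover, $\rho$ has a density and $\gamma>0$ $\rho$-almost everywhere. With $n=\rho/(2\gamma)$, taken to be zero where $\rho=0$,

$$h(m)=-\int\rho\log n\,dE,\qquad s(m)=\int\rho(E)\min\Big\{1,\frac{\gamma(-E)}{\gamma(E)}\Big\}\log\Big(1+\frac{n(-E)}{n(E)}\Big)dE. \tag{7}$$

*Proof.*

*1) Upper bound.* Choose a sign rule with $\int-\log q\,dm<s(m)+\epsilon/2$. List the twins for which $\prod_jq(\lambda_j,\ell_j)\ge e^{-N(s(m)+\epsilon)}$. These products sum to 1 over all twins, so the list has the required size. By Lemma 3 it succeeds with probability tending to 1.

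*2) Lower bound.* Take a test density $f$ on $[0,\infty)^2$ and put $c=\int-\log f\,d\tilde m$. With probability tending to 1,

$$\pi_N(x)\le e^{-N(h_x-\epsilon)},\qquad\prod_jf(|\lambda_j|,\ell_j)\ge e^{-N(c+\epsilon)}.$$

By (6) and Lemma 2, an estimator with lists of size $L$ succeeds on this event with probability at most

$$L\,C_fN\,e^{N(1+c-h_x+2\epsilon)}.$$

Minimizing over $f$ gives the lower endpoint $h_x-1-h(\tilde m)$.

*3) Formulas.* Repeat the last estimate with a test density on $\mathbb R\times[0,\infty)$ and the measure $dx$. It bounds the probability of the whole event by $C_fNe^{N(1+c-h_x+2\epsilon)}$, where now $c=\int-\log f\,dm$. This probability tends to 1, so $h_x\le1+h(m)$. Also $h(m)<\infty$, because $m$ has finite first moments.

Hence $m$ has a density, which must be $n(E)$ on $0<\ell<2\gamma(E)$. This gives (7), and the lower endpoint equals $s(m)-\Delta$. ∎

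## IV. EXCHANGE MODEL NEAR A PERIODIC DESIGN

We recall some Floquet theory [14]. A design of period $p$ has a discriminant $D(E)$, a polynomial of degree $p$, and $p$ bands on which $D(E)=2\cos\kappa$. Call a band energy *interior* if $\vartheta(E)=|\sin2\kappa|>0$.

At an interior energy, the eigenvalue recurrence of the design has a solution with $\psi_{i+p}=e^{\mathrm i\kappa}\psi_i$ and $a_i^0\,\mathrm{Im}(\psi_{i+1}\psi_i^*)=\pm1$. Complex conjugation reverses both $\kappa$ and this sign. The density of states of the design is

$$\rho_0(E)=\frac{1}{\pi p}\Big|\frac{d\kappa}{dE}\Big|=\frac1{2\pi p}\sum_{i=1}^p|\psi_i|^2\le\frac{C}{|\sin\kappa|}. \tag{8}$$

Put $z=e^{2\mathrm i\kappa}$ and

$$F_{2i-1}=\psi_i^2,\qquad F_{2i}=a_i^0\psi_i\psi_{i+1},\qquad F(E)=(F_1,\dots,F_{2p}).$$

Then $F_{j+2p}=zF_j$. Each $z\ne\pm1$ on the unit circle arises from exactly $2p$ energies. Choosing $z$ uniformly, and then one of these energies uniformly, samples $\rho_0$.

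### A. Weak random errors

Let $x=x^0+\sigma\zeta$, where the errors in cell $k$ form the vector

$$(\zeta_{2pk+1},\dots,\zeta_{2pk+2p})^T=\sum_{r=0}^R\Phi_rg_{k-r}. \tag{9}$$

The $\Phi_r$ are real matrices and $\Phi_0$ is invertible. The $g_k\in\mathbb R^{2p}$ are i.i.d., with mean zero, identity covariance, finite differential entropy $h_g$, and $\mathbb Ee^{\|g_k\|}<\infty$.

For small $\sigma$, Assumption 1 holds with

$$h_x=2\log\sigma+h_\zeta,\qquad h_\zeta=(h_g+\log|\det\Phi_0|)/p.$$

Indeed, given the $g_k$ with $k<0$, the density of $x$ is a product over cells, and the law of large numbers applies to its logarithm. By Markov's inequality, $\pi_N(x)$ exceeds this conditional density by a factor $e^{\epsilon N}$ with probability at most $e^{-\epsilon N}$.

Write $\Phi(z)=\sum_r\Phi_rz^r$ and

$$\gamma_0(E)=\|F(E)\Phi(z)\|^2/(8p). \tag{10}$$

The following is a uniform version of the Pastur–Figotin expansion [16]. Its proof is in Appendix B.

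**Lemma 4.** At every interior energy, the Lyapunov exponent $\gamma_\sigma$ of this chain satisfies $|\gamma_\sigma-\sigma^2\gamma_0|\le C\sigma^3\vartheta^{-4}$.

Let $m_0$ be the law of $(E,2U\gamma_0(E))$ for $E$ distributed according to $\rho_0$. Put

$$\Delta_0=1+h(m_0)-h_\zeta,\qquad h(m_0)=\int\rho_0\log(2\gamma_0/\rho_0)\,dE .$$

The integral is finite because $\det\Phi(z)$ is a non-zero polynomial.

**Theorem 2.** Fix a periodic design, errors of the form (9), and $\epsilon>0$. For all sufficiently small $\sigma>0$, the ambiguity rate lies in $[s(m_0)-\Delta_0-\epsilon,\ s(m_0)+\epsilon]$.

*Proof.* By the Hoffman–Wielandt inequality, we can couple $E_\sigma$, distributed as the perturbed density of states, with $E_0$, distributed as $\rho_0$, so that $\mathbb E|E_\sigma-E_0|^2\le C\sigma^2$. Put $V_\sigma=\gamma_\sigma(E_\sigma)/\sigma^2$. Lemma 4 gives $V_\sigma\to\gamma_0(E_0)$ in probability.

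Next we bound the logarithmic moments. The function $\vartheta^2=D^2(4-D^2)/4$ is a polynomial in $E$. Hence, on the event

$$\vartheta(E_0)\ge\sigma^{1/8},\qquad|E_\sigma-E_0|\le\sigma^{1/2},$$

the energy $E_\sigma$ is interior with $\vartheta(E_\sigma)\ge\vartheta(E_0)/2$, and so $V_\sigma\le C\vartheta(E_0)^{-4}$. The complement has probability $O(\sigma^{1/8})$, and there $V_\sigma\le C\sigma^{-2}(1+|E_\sigma|)$ by (3). Thus $\log(1+V_\sigma)$ is bounded in $L^2$.

After the rescaling $\ell\mapsto\ell/\sigma^2$, each integral in (4) therefore converges to the corresponding integral for $m_0$ or $\tilde m_0$. The rescaling preserves $s$ and subtracts $2\log\sigma$ from $h$. Taking infima gives

$$\limsup_{\sigma\to0}s(m)\le s(m_0),\qquad\limsup_{\sigma\to0}\,[h(\tilde m)-2\log\sigma]\le h(\tilde m_0).$$

Now apply Theorem 1, whose lower endpoint is $h_x-1-h(\tilde m)$. ∎

**Example 1.** Take the uniform design $a_i^0=1$, $b_i^0=b$. Let the errors be independent, with variances $v_1,v_2$ and entropies $h_1,h_2$ for the odd and even coordinates. With $E=b+2\cos\kappa$ and $0<\kappa<\pi$,

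$$\rho_0=\frac1{2\pi\sin\kappa},\qquad\gamma_0=\frac{v_1+v_2}{8\sin^2\kappa}.$$

Since $\log(2\sin\kappa)$ has mean zero,

$$\Delta_0=\log\big(\pi e(v_1+v_2)\big)-h_1-h_2. \tag{11}$$

For Gaussian errors with $v_1=v_2$ we have $\Delta_0=0$, so the two bounds meet as $\sigma\to0$. Their common limit is given by (7) with $\rho_0$ and $\gamma_0$, and it is positive exactly when $|b|<2$.

For errors uniform on $[-1,1]$ we have $\Delta_0=\log(\pi e/6)$. If $b=0$, then $s(m_0)=\log2$, and $s(m_0)-\Delta_0=\log(12/\pi e)>\log1.4$. Property 1 gives the following statement. *For all sufficiently small $\delta$, a chain drawn uniformly from $B_N(\delta)$ has more than $1.4^N$ twins in that box, with probability tending to 1.*

### B. Twins in a tolerance box

We now solve Problem 1 in the limit of small tolerance. Define

$$s_*=\int\rho_0(E)\log\Big(1+\frac{\rho_0(-E)}{\rho_0(E)}\Big)dE, \tag{12}$$

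which is the conditional entropy of the sign of $E$ given $|E|$ under $\rho_0$.

**Theorem 3.** For every periodic design and every $\delta>0$,

$$\liminf_{N\to\infty}\frac{\log\mathcal K_N(\delta)}{N}\ge s_*.$$

Moreover,

$$\lim_{\delta\to0}\limsup_{N\to\infty}\frac{\log\mathcal K_N(\delta)}{N}=s_*.$$

For the lower bound we design errors that make $\gamma_0$ constant and $\Delta_0$ zero at the same time. Let $\mathcal F(z)$ be the $2p\times2p$ matrix whose rows are the vectors $F(E)$ belonging to $z$. The next lemma is proved in Appendix C.

**Lemma 5.** The matrix $\mathcal F(z)$ is invertible for $z\neq\pm1$, with uniformly bounded inverse. The function $\log|\det\mathcal F|$ is integrable, and

$$\langle\log|\det\mathcal F|^2\rangle=2p\int\rho_0\log(8\pi p\rho_0)\,dE.$$

*Proof of Theorem 3.*

*1) Upper bound.* Choose a sign rule depending only on $E$, with $\int-\log q\,d\rho_0<s_*+\epsilon$. By Weyl's inequality, the ordered eigenvalues of any chain in $B_N(\delta)$ lie within $C\delta$ of those of the design. For small $\delta$ and large $N$, every such chain therefore has $\prod_jq(\lambda_j)\ge e^{-N(s_*+2\epsilon)}$. These products sum to 1 over the twins of a typical chain, so $\mathcal K_N(\delta)\le e^{N(s_*+2\epsilon)}$.

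*2) The ideal errors.* The matrix $S=(\mathcal F^*\mathcal F)^{-1}$ is bounded and positive definite, and $\log\det S$ is integrable. Replacing $z$ by $z^*$ conjugates its entries. The Wiener–Masani theorem [17] therefore gives a power series $\Phi(z)=\sum_{r\ge0}\Phi_rz^r$ with real coefficients such that

$$S=\Phi\Phi^*\ \text{ almost everywhere},\qquad\log|\det\Phi_0|^2=\langle\log\det S\rangle.$$

Then $\mathcal F\Phi$ is unitary, so (10) gives $\gamma_0=1/(8p)$. Under the corresponding $m_0$, the variables $E$ and $\ell$ are independent, and hence $s(m_0)=s_*$. For standard Gaussian $g_k$, Lemma 5 gives

$$h_\zeta=\log(2\pi e)-\int\rho_0\log(8\pi p\rho_0)\,dE=1+\int\rho_0\log\frac1{4p\rho_0}\,dE=1+h(m_0).$$

Thus $h_\zeta-1-h(\tilde m_0)=s_*$.

*3) Bounded errors.* Replace $\Phi$ by its Fejér means. They are polynomials with the same $\Phi_0$, they are uniformly bounded, and they converge to $\Phi$ almost everywhere. The functions (10) converge almost everywhere and are dominated by $C\rho_0^2$. By (4), a high enough Fejér mean increases $h(\tilde m_0)$ by at most $\epsilon$.

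Next replace the Gaussian $g_k$ by a symmetrically truncated Gaussian, rescaled to identity covariance. A wide enough truncation decreases $h_\zeta$ by at most $\epsilon$.

The errors are now bounded and of the form (9). For small $\sigma$, the chain always lies in $B_N(\delta)$, and Theorem 2 gives a lower endpoint of at least $s_*-3\epsilon$. The chain is almost surely typical, so Property 1 completes the proof. ∎

**Remark 1.** By (12), $s_*>0$ exactly when the bands and their reflection through zero overlap in a set of positive length. For a uniform design with field $b$ and coupling $a$, this is the gapless regime $|b|<2a$. If all design fields vanish, then $\rho_0$ is even and $\mathcal K_N(\delta)=2^{N-o(N)}$ for every $\delta>0$. In the worst case, the tolerance then supplies only $o(N)$ of the $N$ missing bits.

## V. EXCHANGE MODEL WITH GAUSSIAN–GAMMA DISORDER

Let all parameters be independent, with $b_i$ Gaussian of mean $b$ and variance 1, and $a_i^2$ gamma distributed with shape $P>0$ and scale 1. After division by $\sqrt P$, this is a uniform chain with errors of order $P^{-1/2}$, so the family includes arbitrarily weak disorder. Define

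$$n_P(E)=\frac{\Gamma(P)}{\sqrt{2\pi}}\,e^{-E^2/2}\,\Big|\int_0^\infty t^{P-1}e^{-t^2/2+\mathrm iEt}dt\Big|^{-2}. \tag{13}$$

We use three known facts, stated for $b=0$. Changing $b$ translates the spectrum.

- The function $n_P/P$ is the probability density of the high-temperature Gaussian beta ensemble [18], and it satisfies the equilibrium equation [10], [11]
$$\log n_P(E)=-\frac{E^2}2+2\int\log|E-E'|\,n_P(E')\,dE'-\log\big(\sqrt{2\pi}\,\Gamma(P)\big). \tag{14}$$
The constant is read from (13) as $E\to\infty$.
- The density of states is $\rho=\partial_Pn_P$ [10], [12].
- The spectral measure of the semi-infinite chain is a Dirichlet process with parameter measure $n_P(E)\,dE$ [19].

### A. The exact ambiguity rate

**Theorem 4.** For every $P>0$ and $b\in\mathbb R$, the ambiguity rate of the Gaussian–gamma chain equals $s(m)$, given by (7) with $n(E)=n_P(E-b)$. It is positive for every $b$, and it equals $\log2$ for $b=0$.

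*Proof.* Since $\Delta$ does not depend on $b$, take $b=0$. Put $\Psi=\Gamma'(P)/\Gamma(P)=\mathbb E\log a_1^2$. We differentiate (14) in $P$, which is allowed because (13) and its $P$-derivative have locally uniform Gaussian tails. By (3), the result is $\rho/n_P=2\gamma$. Thus $n=n_P$.

Next, $\int E^2\rho\,dE=\mathbb Eb_1^2+2\mathbb Ea_1^2=1+2P$, and

$$2\iint\log|E-E'|\,\rho(E)\,n_P(E')\,dE\,dE'=\int n_P\,(2\gamma+\Psi)\,dE=1+P\Psi .$$

Integrating (14) against $\rho$ gives

$$1+h(m)=\tfrac12\log(2\pi e)+\big[P-P\Psi+\log\Gamma(P)\big].$$

The two terms are the entropies of $b_1$ and $\log a_1^2$. Hence $\Delta=0$, and Theorem 1 applies. The last assertions follow from (7), since $n_P$ is even and both $n_P$ and $\gamma$ are positive almost everywhere. ∎

### B. Estimating a distant parameter

Counting twins would matter little if they were nearly identical. We now show that the record can leave a parameter as uncertain as it was before the experiment.

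Consider the semi-infinite chain, with spectral measure $\mu$ and record $y(t)=\int\cos(\lambda t)\,d\mu(\lambda)$. This is the limit of the records of its finite truncations.

**Theorem 5.** For the semi-infinite Gaussian–gamma chain with $P>0$ and $b\ne0$, and every square-integrable function $f(b_1,a_1)$,

$$\mathbb E[f(b_i,a_i)\mid y]\longrightarrow\mathbb Ef(b_1,a_1)\quad\text{in }L^2\text{ as }i\to\infty.$$

In particular, the least mean-square error in estimating $b_i$ or $a_i$ from the entire record tends to the prior variance.

By [19] and Ferguson's representation [20], $\mu$ is the normalization of $\sum w\delta_\lambda$, where the sum runs over a Poisson process $\Xi$ with intensity $n(\lambda)\,d\lambda\,e^{-w}dw/w$.

The idea is to add one atom of large energy. With one sign it is localized before site $i$ and shifts the later parameters by one place. With the other sign it is localized beyond site $i$ and has no effect there. The record cannot tell these cases apart. Write $f_i=f(b_i,a_i)$. The following lemma is proved in Appendix D.

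**Lemma 6.** Let $f$ be bounded and Lipschitz, and let $\epsilon>0$. There are a non-degenerate compact interval $I$ and numbers $0<\alpha<\beta$ with the following property. Draw $(\lambda,t)$ uniformly from $I\times[\alpha i,\beta i]$, independently of $\Xi$, and form $\Xi^\pm$ by adding the point $(\pm\lambda,e^{-t})$. The resulting chains satisfy

$$\limsup_{i\to\infty}\mathbb E|f^+_{i+1}-f^-_i|\le\epsilon.$$

*Proof of Theorem 5.* By approximation, we may assume that $f$ is bounded and Lipschitz.

Suppose that a point with density $q$ relative to the intensity is added to $\Xi$. By the Mecke formula [21], the new law has likelihood ratio $\sum_{\xi\in\Xi}q(\xi)$. Its mean is 1, and its variance is the integral of $q^2$ against the intensity.

In the coordinates $(\lambda,t)$, the intensity is bounded below on $\pm I\times[\alpha i,\beta i]$. The variance is therefore $O(1/i)$, and each of $\Xi^\pm$ is within $O(i^{-1/2})$ of $\Xi$ in total variation.

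The two modified chains have the same record $y'$. Hence, uniformly over measurable $g$ with $|g|\le1$,

$$\mathbb E[g(y)(f_{i+1}-f_i)]=\mathbb E[g(y')(f^+_{i+1}-f^-_i)]+O(i^{-1/2}).$$

By Lemma 6, $\mathbb E[f_{i+1}-f_i\mid y]\to0$ in $L^1$, and so in $L^2$. For each fixed $k$, it follows that $\mathbb E[f_i\mid y]$ is asymptotic to $\mathbb E[(f_{i+1}+\dots+f_{i+k})/k\mid y]$. The latter has variance at most $\mathrm{Var}(f_1)/k$. Let $k\to\infty$. ∎

**Remark 2.** The $Y_1$ record of the same chain determines every parameter. It gives the difference between $\mu$ and its reflection. These two measures are almost surely mutually singular, so the positive part of the difference is $\mu$. The proof of Theorem 5 uses rare energies of large modulus, and it gives no rate of convergence.

## VI. CONCLUSION

The unidentifiability found in [5] persists under arbitrarily accurate prior knowledge whenever the bands of a periodic design overlap their mirror image and the chain is long enough. We determined the worst-case exponent in the small-tolerance limit for all periodic designs, and the exact ambiguity rate for Gaussian–gamma disorder.

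For general random chains, our bounds leave a gap $\Delta$. For example, consider weak independent Gaussian errors around the uniform field-free design, with ratio $r$ between their standard deviations. By (11), the limiting lower bound is $\log[4r/(1+r^2)]$, which is positive for $2-\sqrt3<r<2+\sqrt3$. We have proved it sharp only for $r=1$. It would be interesting to know whether $2\pm\sqrt3$ are true thresholds, and whether Theorem 5 extends to zero mean field and to bounded disorder.

## APPENDIX A: PROOF OF LEMMA 3

Let $m_N=N^{-1}\sum_j\delta_{(\lambda_j,\ell_j)}$, with the eigenvalues in increasing order. Let $u_j$ be the unit eigenvectors, and let $\chi_k$ be the characteristic polynomial of the leading $k\times k$ block of $T$. The eigenvalue recurrence gives

$$u_j(k+1)^2=w_j\,\chi_k(\lambda_j)^2/(a_1\cdots a_k)^2,\qquad0\le k<N. \tag{15}$$

*1) Moments.* Almost surely, $\sum_{i\le N}(|b_i|+2a_i+|\log a_i|)\le CN$ for large $N$, with $C$ non-random. This bounds the trace norms of $T$ and its leading blocks by $CN$. The arithmetic–geometric mean inequality then gives

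$$|\chi_k(E)|\le(|E|+CN/k)^k\le(1+|E|)^Ne^{CN}.$$

Some entry of $u_j$ has square at least $1/N$, so (15) yields $\ell_j\le C+2\log(1+|\lambda_j|)$. Thus the $m_N$ have bounded first moments, and $\ell$ is uniformly integrable. It suffices to prove that $m_N\to m$ weakly in probability.

*2) Small gaps.* Put $d_j=\lambda_{j+1}-\lambda_j$ and $G=\sum_j\log^+(1/(Nd_j))$. Let $\varphi(E)=\frac12(1+|E|)^{-2}$. We have

$$e^{G/2}\le\prod_j\big(1+(Nd_j)^{-1/2}\mathbf 1_{d_j<1/N}\big).$$

Expand the product and integrate against $\prod_j\varphi(\lambda_j)$ over ordered eigenvalues. In a term with $k$ selected gaps, integrating out their upper endpoints contributes at most $(2/N)^k$. The remaining integral is at most $1/(N-k)!\le N^k/N!$. The total is at most $3^N/N!$.

Integrating the weights as in Lemma 2 gives

$$\int e^{G/2}\prod_j\varphi(\lambda_j)(1+\ell_j)^{-2}\,dx\le N(3e)^N.$$

With probability tending to 1, the product in this integral is at least $e^{-CN}$ by Step 1, and $\pi_N(x)\le e^{CN}$. Hence $\Pr\{G>KN\}\to0$ for a large constant $K$.

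It now suffices to prove $m_N\to m$ for almost every realization, along any subsequence on which $G\le KN$.

*3) The mean of $\ell$.* The arithmetic–geometric mean inequality for $r$ consecutive gaps gives

$$\sum_j\log^+\frac1{\lambda_{j+r}-\lambda_j}\le G+N\log\frac Nr.$$

So pairs with $0<|j-k|\le\epsilon N$ contribute $O(\epsilon\log(e/\epsilon))$ to $N^{-2}\sum_{j\neq k}\log^+(1/|\lambda_j-\lambda_k|)$. Since $\rho$ has no atoms, all other pairs are eventually separated by a positive constant depending on $\epsilon$. Truncating the logarithm at that constant and then letting $\epsilon\to0$, we obtain

$$\liminf N^{-2}\sum_{j\ne k}\log|\lambda_j-\lambda_k|\ge\iint\log|E-E'|\,d\rho\,d\rho.$$

The second identity in (5), together with (3), now gives

$$\liminf\int\ell\,dm_N\ge\int\gamma\,d\rho. \tag{16}$$

*4) The limit.* Take any limit point of the probability measures

$$N^{-1}\sum_{j,k}u_j(k)^2\,\delta_{(\lambda_j,\ell_j,k/N)},$$

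and call its coordinates $(E,\ell,v)$. Cutting one bond is a rank-two change of the resolvent. Comparing $T$ with its leading blocks therefore shows that $v$ is uniform on $[0,1]$ and independent of $E$, which has law $\rho$.

Terms with $u_j(k)^2<N^{-2}$ have total mass at most $1/N$. For the other terms, use (15) and $|\chi_k(E)|\le|\chi_k(E+\mathrm i\eta)|$ with $\eta>0$. This gives

$$\ell_j\le2(k/N)\,\gamma(\lambda_j+\mathrm i\eta)+o(1),$$

uniformly for bounded $\lambda_j$, where $\gamma$ is extended by (3). Letting $\eta\downarrow0$ shows that $\ell\le2v\gamma(E)$ almost surely in the limit. The right-hand side has mean $\int\gamma\,d\rho$, so (16) forces equality. ∎

## APPENDIX B: PROOF OF LEMMA 4

Choose $\psi$ with $a_i^0\,\mathrm{Im}(\psi_{i+1}\psi_i^*)=1$. Conjugating $\psi$ does not change (10). For a real solution $u$ of the perturbed recurrence, the transfer matrix acting on $(\xi,\eta)=(u_i,a_{i-1}u_{i-1})$ is

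$$\frac1{a_i}\begin{pmatrix}E-b_i&-1\\a_i^2&0\end{pmatrix}=\begin{pmatrix}e^{-\sigma\zeta_{2i}/2}&0\\0&e^{\sigma\zeta_{2i}/2}\end{pmatrix}M_i^0\begin{pmatrix}1&0\\\sigma\zeta_{2i-1}&1\end{pmatrix},$$

where $M_i^0$ is the transfer matrix of the design. The outer factors are the Hamiltonian flows of $\xi\eta/2$ and $\xi^2/2$, run for times $\sigma\zeta_{2i}$ and $\sigma\zeta_{2i-1}$.

Introduce Prüfer coordinates $(A,\omega)$ by

$$(\xi,\eta)=\mathrm{Im}\big[Ae^{\mathrm i\omega/2}(\psi_i,a_{i-1}^0\psi_{i-1})\big],$$

advancing $i$ after each $M_i^0$. Then $M_i^0$ leaves $A$ and $\omega$ unchanged, and $d\xi\wedge d\eta=\frac12A\,dA\wedge d\omega$.

The $j$th Hamiltonian equals $\frac14A^2[c_j-\mathrm{Re}(F_je^{\mathrm i\omega})]$, where $c_j$ is real and $2p$-periodic with $|c_j|\le|F_j|$. Its flow is

$$\frac{d}{dt}\log A=-\tfrac12\mathrm{Im}(F_je^{\mathrm i\omega}),\qquad\frac{d\omega}{dt}=c_j-\mathrm{Re}(F_je^{\mathrm i\omega}).$$

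Take the initial direction uniformly at random. Then $\gamma_\sigma$ is the limiting mean increase of $\log A$ per site. Let $\omega_j$ be the phase before the $j$th flow, and put $\tau=\sigma/|\sin\kappa|$. By (8) and Taylor's theorem, the $j$th increment of $\log A$ is

$$-\frac{\sigma\zeta_j}2\mathrm{Im}(F_je^{\mathrm i\omega_j})+\frac{\sigma^2\zeta_j^2}4\mathrm{Re}(F_je^{\mathrm i\omega_j})\big[\mathrm{Re}(F_je^{\mathrm i\omega_j})-c_j\big]+O(\tau^3|\zeta_j|^3).$$

Choose $d$ such that $(\zeta_k)_{k<j-d}$ and $(\zeta_k)_{k\ge j}$ are independent for all $j$. Expand the first term about $\omega_{j-d}$. Its leading part has mean zero. In all second-order terms, replace the phases by $\omega'_j=\omega_{j-2d}$, which is independent of $\zeta_{j-d},\dots,\zeta_j$. The mean increment becomes

$$\frac{\sigma^2}2\sum_{r=0}^{d}{}'\ \mathbb E[\zeta_j\zeta_{j-r}]\ \mathbb E\Big\{\mathrm{Re}(F_je^{\mathrm i\omega'_j})\big[\mathrm{Re}(F_{j-r}e^{\mathrm i\omega'_j})-c_{j-r}\big]\Big\}+O(\tau^3),$$

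where the prime on the sum halves the term $r=0$.

The phase-independent part of the braces is $\frac12\mathrm{Re}(F_jF_{j-r}^*)$. Per site, it sums to

$$\frac{\sigma^2}{8}\lim_N\frac1N\,\mathbb E\Big|\sum_{j\le2N}F_j\zeta_j\Big|^2=\sigma^2\gamma_0(E).$$

Along $j=j_0+2pk$, the remaining terms are real parts of $O(\tau^2)$ constants times $e_k=z^{lk}\,\mathbb Ee^{\mathrm il\omega'_j}$, with $l=1,2$. Since $e_{k+1}=z^le_k+O(\tau)$, the long-run averages of $e_k$ are $O(\tau/|1-z^l|)=O(\tau/\vartheta)$. The total error is $O(\tau^3/\vartheta)=O(\sigma^3\vartheta^{-4})$. ∎

## APPENDIX C: PROOF OF LEMMA 5

We use the orthogonality of squared eigenfunctions, a standard device for integrable lattices.

Let $\Omega(z)$ be the matrix of the map $G_j\mapsto G_{j+1}-G_{j-1}$ on sequences with $G_{j+2p}=z^*G_j$. Its eigenvalues are $\xi-\xi^{-1}$ with $\xi^{2p}=z^*$, so $|\det\Omega|=|1-z|^2$.

Let $E$ and $E'$ belong to $z$, with solutions $\psi$ and $\psi'$. Put $\phi=\psi'^*$, $G_j=F_j(E')^*$, and

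$$W_i=a_i^0(\psi_{i+1}\phi_i-\psi_i\phi_{i+1}).$$

The recurrences give $W_i-W_{i-1}=(E-E')\psi_i\phi_i$. Summation by parts over one period gives

$$\begin{aligned}\sum_{j=1}^{2p}F_j(G_{j+1}-G_{j-1})&=\sum_{i=1}^p\big[F_{2i-1}(G_{2i}-G_{2i-2})-G_{2i-1}(F_{2i}-F_{2i-2})\big]\\&=-\sum_{i=1}^p\psi_i\phi_i\,(W_i+W_{i-1}).\end{aligned}$$

If $E\ne E'$, this telescopes to $(W_0^2-W_p^2)/(E-E')$, which vanishes because $W_p=\pm W_0$. If $E=E'$, then $W_i$ is the constant $\pm2\mathrm i$, and by (8) the sum has modulus $8\pi p\rho_0(E)$.

Thus $\Lambda=\mathcal F\Omega\mathcal F^*$ is diagonal, with entries of modulus $8\pi p\rho_0(E)$. Since $|F_j|\le C\rho_0(E)$, the inverse $\mathcal F^{-1}=\Omega\mathcal F^*\Lambda^{-1}$ is bounded.

Finally, take determinants and average over $z$, using $\langle\log|1-z|\rangle=0$. The function $\rho_0\log\rho_0$ is integrable by (8) and the boundedness of the spectrum. ∎

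## APPENDIX D: PROOF OF LEMMA 6

*1) Adding an atom.* Let $p_k$ be the orthonormal polynomials of the unnormalized measure, evaluated at the energy $\lambda$ of an added atom of mass $w$. Put

$$K_k=\sum_{j<k}p_j^2,\qquad c_k=1+wK_k,\qquad e_k=wa_kp_{k-1}p_k/c_k.$$

The new parameters are given by the classical formulas

$$a_k'^2=a_k^2\,c_{k-1}c_{k+1}/c_k^2,\qquad b_k'=b_k+e_k-e_{k-1}. \tag{17}$$

To check them, let $v=(p_0,\dots,p_{k-1})^T$ and let $T_k$ be the leading block. The Gram matrix of the first $k$ polynomials becomes $I+wvv^T$. This multiplies the $k$th Hankel determinant by $c_k$, which gives the first formula. The sum $b_1+\dots+b_k$ becomes

$$\mathrm{tr}\big[(I+wvv^T)^{-1}(T_k+w\lambda vv^T)\big]=\mathrm{tr}\,T_k+e_k,$$

which gives the second.

*2) Choice of the atom.* The density $\rho$ is bounded, with mean $b$ and Gaussian tails. By (3), $\gamma$ is continuous and

$$\gamma(\lambda)-\gamma(-\lambda)=-2b/\lambda+O(\lambda^{-2}).$$

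As $b\neq0$, there are intervals $I$ arbitrarily far from zero, and numbers $\alpha,\beta$, such that

$$2\gamma(-\lambda)<\alpha<\beta<2\gamma(\lambda)\quad\text{on }I.$$

For each fixed energy, $k^{-1}\log K_k\to2\gamma$ almost surely, by Furstenberg's theorem [15]. Hence, for $k$ within a fixed distance of $i$, the product $wK_k$ tends to 0 in probability for $\Xi^-$ and to infinity for $\Xi^+$. In the first case, (17) gives $f_i^--f_i\to0$ in probability.

*3) The shift.* For $\Xi^+$, put $r_k=p_{k-1}/p_k$ and $v_k=K_{k+1}/p_k^2$. Then

$$r_k=\frac{a_k}{D_k},\qquad D_k=\lambda-b_k-a_{k-1}r_{k-1},\qquad v_k=1+r_k^2v_{k-1},$$

and

$$r_kr_{k+1}=\frac{a_ka_{k+1}}{(\lambda-b_{k+1})D_k-a_k^2}.$$

Condition on the sites before $k$ and integrate first over $b_k$, whose density is bounded. The conditional mean of $|r_k|^{1/2}$ is at most $C$. That of $|r_kr_{k+1}|^{1/2}$ is at most $C\,\mathbb E|\lambda-b_1|^{-1/2}$, which is below $1/2$ for large $|\lambda|$. Iterating the recursion for $v_k$ then gives $\mathbb Ev_k^{1/4}\le C$.

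So $r_k$ and $v_k$ are bounded in probability, uniformly in $k$ and in large $|\lambda|$. Substituting back, we obtain, in probability,

$$D_k=\lambda-b_k+O(|\lambda|^{-1}),\qquad v_k=1+O(\lambda^{-2}).$$

As $i\to\infty$, we may replace $c_k$ by $wK_k$ in (17) for $k$ near $i$. This gives

$$a_k'^2=a_{k-1}^2\,\frac{D_k^2}{D_{k-1}^2}\,\frac{v_kv_{k-2}}{v_{k-1}^2}+o(1),\qquad e_k=\frac{D_k}{v_{k-1}}+o(1).$$

Therefore $(b_{i+1}^+,a_{i+1}^+)$ differs from $(b_i,a_i)$ by $O(|\lambda|^{-1})+o(1)$ in probability. Taking $I$ far enough from zero proves the lemma. ∎
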